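# On nearly optimal discrimination of two pure states of a spin-$J$ system by feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a spin-$J$ system whose component $J_z$ is measured continuously, with strength $M$ and perfect efficiency, and which the controller can only rotate. We ask which measurements of the unknown initial state can be performed in this way. We prove that every finite-outcome measurement on any given two-dimensional subspace can be reproduced in time $T$, by a randomized feedback protocol, with error at most $C(M/\nu+e^{-\gamma MT})$. The constants depend only on $J$. The parameter $\nu\ge M$ is the Larmor frequency if there is one control field of unrestricted amplitude, and the amplitude bound if there are two. In particular, the Helstrom bound for any two pure states is approached as $\nu$ and $T$ grow. The order $M/\nu$ is optimal in the worst case. For $J\ge1$, almost every orthonormal triple has an error floor that no control removes. With two fields of growing amplitude, the construction also shows that the sub-martingale inequality for the fidelity between a pure filter and a pure estimate is sharp, even over an infinite horizon.

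**Keywords:** Spin systems; Quantum filtering; Feedback control; State discrimination; Fidelity.

## 1. Introduction

When the initial state of a monitored quantum system is unknown, the observer runs the filter from a guess $\hat\rho_0$ and obtains an estimate $\hat\rho_t$ of the true filter $\rho_t$. The fidelity $\mathcal F_t$ between the two is a sub-martingale. This was shown under a purity assumption by Diósi et al. (2006), in discrete time by Rouchon (2011), and in continuous time by Amini et al. (2011, 2014).

In Liang et al. (2019), the authors consider spin systems under feedback. For spin $\frac12$, they compute the drift of the fidelity and prove that $\mathcal F_t\to1$ for every $\mathcal C^1$ feedback $u(\hat\rho)$ that does not vanish at the eigenstates of $J_z$. For spin $J$, they rely on the inequality $\mathbb E\mathcal F_t\ge\mathcal F_0$, which holds whatever the feedback. Later work concerns stabilization with a wrong initial state (Liang et al., 2021) and the speed at which that state is forgotten (Bompais et al., 2026).

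Here we ask whether a controller can turn this inequality into an equality. For pure states, the drift of the fidelity vanishes when the measurement axis satisfies one complex linear equation. The axis has three real components, so a solution exists for every $J$. Two orthogonal states can therefore be kept nearly orthogonal while they are measured. This leads to a broader question: can a spin that is only monitored and rotated act as an optimal receiver?

In optics, Dolinar (1973) attains the bound of Helstrom (1976) for two coherent states by feedback, and Takeoka et al. (2006) treat arbitrary orthogonal pairs using displacements and photon counting. Walgate et al. (2000) distinguish any two orthogonal multipartite states by local measurements. The idea of preserving orthogonality step by step comes from the last two papers. Oreshkov and Brun (2005) decompose any measurement into freely chosen weak measurements. Restricted models are studied by Florjanczyk and Brun (2015) and, for a qubit, by Chen and Brun (2018). For spins, Jacobs (2006) considers feedback discrimination with $J=\frac12$, where rotations give all unitaries. Shojaee et al. (2018) realize one particular measurement, the coherent-state one, for all $J$. For $J\ge1$, rotations form a small subgroup of the unitary group, and we know of no result covering arbitrary pairs of states.

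In this paper, we assume perfect detection, except in Remark 4.8. We first show that no choice of axes can stall the measurement on a two-dimensional subspace. We then approximate every finite-outcome measurement on such a subspace, determine the worst-case order of the error in the control speed, and show that the result fails for three states. Finally, we return to the fidelity. For pure initial states and two fields of growing amplitude, the supremum over controls of $\mathbb P(\mathcal F_t\to0)$ is exactly $1-\mathcal F_0$.

## 2. Model description

Let $N=2J+1\ge2$. The state obeys
$$d\rho_t=-i[H_t,\rho_t]dt+L(\rho_t)dt+G(\rho_t)\big(dY_t-2\sqrt{\eta M}\,\mathrm{Tr}(J_z\rho_t)dt\big),\tag{1}$$
and $\hat\rho_t$ obeys the same equation with the same $Y$ and $H$. Here

- $J_x,J_y,J_z$ are the usual spin matrices on $\mathbb C^N$, with $J_ze_k=(J-k)e_k$ and $J_x$ real. We write $J_n=n_xJ_x+n_yJ_y+n_zJ_z$;
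- $L(\rho)=-\frac M2[J_z,[J_z,\rho]]$ and $G(\rho)=\sqrt{\eta M}(J_z\rho+\rho J_z-2\mathrm{Tr}(J_z\rho)\rho)$;
- the record $Y$ is such that the last bracket in (1) is a Wiener increment;
- $H_t=\omega J_z+u_tJ_y+v_tJ_x$ with $\omega\ge0$. The controls $u,v$ are progressively measurable functions of $Y$, bounded on bounded time intervals.

We consider two settings, each with a speed parameter $\nu$.

- **(A) One field:** $v=0$, no bound on $u$ is prescribed, and $\nu:=\omega$. This is the Hamiltonian of Liang et al. (2019).
- **(B) Two fields:** $u^2+v^2\le\Omega^2$, and $\nu:=\Omega$.

We take $\eta=1$, and in the proofs we rescale time so that $M=1$. Unless stated otherwise, $c,C,\gamma>0$ depend only on $J$ and may change from line to line. The norm $\|\cdot\|$ is the Hilbert–Schmidt norm.

Let $\dot U_t=-iH_tU_t$ with $U_0=I$. Define orthogonal unit vectors $n_t,\ell_t$ by $U_t^*J_zU_t=J_{n_t}$ and $U_t^*J_yU_t=J_{\ell_t}$. They satisfy
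$$\dot n=-u\,\ell\times n+v\,\ell,\qquad \dot\ell=\omega\,\ell\times n-v\,n.\tag{2}$$
Let $Y$ be a Wiener process under $\mathbb Q$, and let
$$dK_t=J_{n_t}K_t\,dY_t-\tfrac12J_{n_t}^2K_t\,dt,\qquad K_0=I.\tag{3}$$
By the standard linear form of (1) (Barchielli and Gregoratti, 2009), $\rho_t$ is proportional to $U_tK_t\rho_0K_t^*U_t^*$, and the record up to time $t$ has density $\mathrm{Tr}(K_t\rho_0K_t^*)$ with respect to $\mathbb Q$. Equation (3) makes sense for every progressively measurable unit vector $n_t$, which we call an *axis process*. The matrix $K_t$ is invertible and has moments of all orders, and $K_t^*K_t$ is a $\mathbb Q$-martingale.

Let $B$ be an $N\times k$ matrix with orthonormal columns, and set
$$\Phi_t=K_tB/\|K_tB\|,\qquad \Gamma_t=\Phi_t^*\Phi_t,\qquad z_t=\mathrm{Tr}(\Phi_t^*J_{n_t}\Phi_t).$$
Suppose that the initial state is a uniformly chosen column of $B$. The law $\mathbb P$ of the record then has density $\|K_tB\|^2/k$, and the diagonal of $\Gamma_t$ is the posterior distribution of the column. With the $\mathbb P$-Wiener increment $dW=dY-2z\,dt$,
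$$d\Phi=(J_n-z)\Phi\,dW-\tfrac12(J_n-z)^2\Phi\,dt,\qquad d\Gamma=2\Phi^*(J_n-z)\Phi\,dW.\tag{4}$$

A *protocol* of duration $T$ consists of a control and an answer $\mathsf j$ computed from the record on $[0,T]$. Both may depend on an independent random seed. Its *effects* are $E_j'=\mathbb E_{\mathbb Q}(\mathbf 1_{\mathsf j=j}K_T^*K_T)$. A *measurement* on a subspace $V$ is a finite family of operators $E_j\ge0$ on $V$ with sum $I_V$. We study the worst-case error
$$\varepsilon(\nu,T):=\sup_{\dim V=2}\ \sup_{(E_j)}\ \inf_{\text{protocols}}\ \sup_{\operatorname{supp}\rho\subset V}\ \frac12\sum_j\big|\mathrm{Tr}\big(\rho(E_j-E'_j)\big)\big|.$$

## 3. Purification property of spin-$J$ systems

A controller that avoids disturbing two states might end up learning nothing about them. In this section we exclude that possibility. Without control, the obstruction is a dark subspace (Maassen and Kümmerer, 2006), and the quantity
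$$\delta(B):=\sqrt{\det(B^*B)},\qquad B\in\mathbb C^{N\times2},$$
is the exterior-square norm used by Benoist et al. (2021). We need its decay for every axis process.

Let $\mathrm{Gr}$ be the manifold of two-dimensional subspaces of $\mathbb C^N$, viewed as the real algebraic set of their orthogonal projections. Let $\lambda_1,\lambda_2$ be the eigenvalues of the compression of $J_n$ to $V\in\mathrm{Gr}$. Set $\kappa(V,n)=(\lambda_1-\lambda_2)^2$, which is a nonnegative quadratic form in $n$. For a matrix $A$, let $X_A$ be the vector field generating $V\mapsto e^{sA}V$. For constant $n$, the generator of $K_tV$ under $\mathbb Q$ is
$$\mathscr A_n=\tfrac12X_{J_n}^2-X_{J_n^2}.$$

Put $d=2J$, identify $\mathbb C^N$ with $\mathrm{Sym}^d\mathbb C^2$, and write $\pi(g)=\mathrm{Sym}^d g$ for $g\in\mathbb C^{2\times2}$. The map $\pi$ is multiplicative and is a homogeneous polynomial of degree $d$. With $\sigma$ the vector of Pauli matrices,
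$$\pi(g^*)=\pi(g)^*,\qquad \pi(e^{s\,n\cdot\sigma/2})=e^{sJ_n},\qquad \pi(ab^*)=a^d(b^d)^*.$$
Every nonzero vector is a product $\xi_1\cdots\xi_d$ of linear factors. By compactness, its norm lies between two constant multiples of $\prod|\xi_i|$. For $V\in\mathrm{Gr}$, the multiplicity of a given linear factor takes exactly two values on $V\setminus\{0\}$.

We identify positive definite $2\times2$ matrices, up to scale, with the open unit ball through $h=I+x\cdot\sigma$. For an isometry $B$ from $\mathbb C^2$ onto $V$, define
$$D(V)=\{h>0:\ B^*\pi(h)B\text{ is scalar}\}.$$
This is the common zero set in the ball of the real polynomials $f_i(x)=\mathrm{Tr}(\sigma_iB^*\pi(h)B)$, $i=1,2,3$.

**Lemma 3.1.** *The set $D(V)$ is a compact subset of the open ball. It contains no line segment and no smooth surface.*

*Proof.* Suppose that $h_k\in D(V)$ tends to a rank-one matrix with kernel $\mathbb Cb$, and let $g_k=h_k^{1/2}$. Choose $p,q\in V$ containing the factor $b$ with multiplicities $\alpha<\beta$. The norm comparison above gives
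$$|\pi(g_k)q|\,/\,|\pi(g_k)p|=O(|g_kb|^{\beta-\alpha})\to0.$$
But this ratio equals $|q|/|p|$, because $h_k\in D(V)$. Hence $D(V)$ is compact. Since the $f_i$ are polynomials, a segment in $D(V)$ would extend to a whole chord, which is impossible.

Suppose that $D(V)$ contains a surface. Polynomials in three variables with no common factor have a common zero set of dimension at most one. So the $f_i$ have a common real irreducible factor $P$ whose zero set in the ball has dimension two. By the same fact, $\nabla P\ne0$ at one of these zeros, and thus $P$ changes sign in the ball. By compactness of $D(V)$, we may assume that $P>0$ on a shell $r<|x|<1$. Then $O=\{|x|<1:P<0\}$ is nonempty, open and relatively compact in the ball, and the $f_i$ vanish on $\partial O$.

Let $f=\pm f_i/(\det h)^J$, viewed as a scale-invariant function of $h$. Since $J_x^2+J_y^2+J_z^2=J(J+1)I$,
$$\sum_{j=1}^3\frac{d^2}{ds^2}\Big|_{s=0}f(g^*e^{s\sigma_j/2}g)=J(J+1)f(g^*g).$$
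So $f$ has no positive local maximum. All the $f_i$ therefore vanish on $O$, hence identically. This contradicts compactness. ∎

We will use the following facts of real algebraic geometry (Bochnak et al., 1998).

- Projections of semialgebraic sets are semialgebraic, and semialgebraic families of nonempty sets admit semialgebraic selections.
- A semialgebraic map on a nonempty smooth semialgebraic manifold is smooth on a nonempty open semialgebraic subset. Passing to such a subset is called *shrinking*.
- A semialgebraic set has the same dimension as its Zariski closure.
- Outside a subset of smaller dimension, an algebraic set is locally a manifold cut out by members of its ideal with independent differentials.

Call a nonempty smooth semialgebraic submanifold $S\subset\mathrm{Gr}$ *dark* if it carries a semialgebraic field of nonzero real matrices $\Sigma(V)=\sum_js_jn_jn_j^\top$, with $s_j>0$ and orthonormal $n_j\in\mathbb R^3$, such that
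$$\kappa(V,n_j)=0,\qquad X_{J_{n_j}}f(V)=0,\qquad \sum_js_j\mathscr A_{n_j}f(V)=0\tag{5}$$
for every $V\in S$ and every smooth $f$ vanishing on $S$ near $V$.

**Lemma 3.2.** *There is no dark submanifold.*

*Proof.* Let $S$ be dark. After shrinking, $\Sigma$ has constant rank and the $n_j$ are smooth.

*Step 1: $\Sigma$ has rank one.* By (5), the fields $V\mapsto X_{J_{n_j(V)}}(V)$ are tangent to $S$. A concatenation of their integral curves starting at $V_0$ has the form
$$V(s)=\pi(g(s))V_0,\qquad \dot g=\tfrac12(n(s)\cdot\sigma)g,\qquad g(0)=I.$$
Let $h=g^*g$, and let $B$ be an isometry onto $V_0$. The derivative of $B^*\pi(h)B$ is $2(\pi(g)B)^*J_n\pi(g)B$. Since $\kappa(V(s),n(s))=0$, this is a scalar multiple of $B^*\pi(h)B$. Thus $h(s)\in D(V_0)$.

If the rank were at least two, following two of the fields in succession would give a two-parameter family in $D(V_0)$ with independent derivatives $n_1\cdot\sigma$ and $n_2\cdot\sigma$. Lemma 3.1 excludes this. So there is a single vector $n(V)$, and we denote the corresponding tangent field by $\mathbf X$.

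*Step 2: the elements of each $V_0\in S$ have a common factor.* By Step 1, the complex projective variety
$$\{[h]\in\mathbb P(\mathbb C^{2\times2}):B^*\pi(h)B\in\mathbb CI\}$$
is infinite. It therefore meets the hypersurface $\det h=0$, at some $h=ab^*\neq0$. The matrix $(B^*a^d)(B^*b^d)^*$ is scalar and has rank at most one, so it is zero. Say $B^*a^d=0$. Since $\langle a^d,\xi_1\cdots\xi_d\rangle=\prod\langle a,\xi_i\rangle$, every element of $V_0$ has a factor orthogonal to $a$.

After shrinking, a common factor $\xi(V)\in\mathbb P(\mathbb C^2)$ depends smoothly on $V$, and its two multiplicities $1\le\alpha<\beta$ on $V$ are constant.

*Step 3: the common factor constrains the axis.* Differentiate the identity $X_{J_{n(V)}}f(V)=0$ along $\mathbf X$. This gives $X_{J_n}^2f+X_{J_{n'}}f=0$, where $n'=\mathbf Xn$. By the last equation in (5),
$$X_{J_n^2+J_{n'}/2}(V)\ \text{ is tangent to }S.\tag{6}$$

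Fix $V_0$ and a basis $(\xi,\xi')$ of $\mathbb C^2$ with $\xi$ representing $\xi(V_0)$. Write $\xi^k\xi'^{\,d-k}$ as $x^k$. A traceless $2\times2$ matrix then acts, through the derivative of $\pi$, as
$$c(x)\partial_x-Jc'(x),\qquad c(x)=c_0+c_1x+c_2x^2,$$
where $(c_0,c_1,c_2)$ are complex linear coordinates of the matrix.

Let $V(s)=\pi(g(s))V_0$ be the integral curve of $\mathbf X$, and let $h=g^*g$. The line $g(s)^{-1}\xi(V(s))$ varies continuously among the finitely many common factors of $V_0$, so it equals $\xi(V_0)$.

Fix $s$, and take a curve $r\mapsto W_r$ in $S$ through $V(s)$ with velocity (6). Choose a smooth $k_r\in SL_2(\mathbb C)$ with $k_0=g(s)^{-1}$ and $k_r\xi(W_r)=\xi(V_0)$. The curve $\pi(k_r)W_r$ passes through $V_0$, and all its members have vanishing orders $\alpha,\beta$ at $x=0$. Its velocity at $r=0$ is $X_{\mathcal R}$, where
$$\mathcal R=c(x)^2\partial_x^2+b(x)\partial_x+\tilde b(x).$$
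Here $b,\tilde b$ are polynomials, and $c$ corresponds to $\frac12g^{-1}(n\cdot\sigma)g=\frac12h^{-1}\dot h$.

Fix a basis $p=x^\alpha+\cdots$, $q=x^\beta+\cdots$ of $V_0$. Extend it to a smooth basis of the same form along the curve. Differentiating in $r$ gives
$$\mathcal Rp=O(x^\alpha),\qquad \mathcal Rq\in V_0+O(x^{\beta+1}).$$

Suppose that $c_0\ne0$. Then $\mathcal R$ lowers every vanishing order $\ge2$ by exactly two. The first relation forces $\alpha=1$, and the second forces $\beta=3$. Write $p=x+p_2x^2+\cdots$ and $q=x^3+q_4x^4+\cdots$. The first relation gives $b(0)=-2c_0^2p_2$. Moreover,
$$\mathcal Rq=6c_0^2x+\big(12c_0^2q_4+12c_0c_1+3b(0)\big)x^2+O(x^3),$$
and this must equal $6c_0^2p+O(x^3)$. Comparing the coefficients of $x^2$, we conclude that for each $s$,
$$c_0=0\qquad\text{or}\qquad c_1=(p_2-q_4)c_0.$$
The number $p_2-q_4$ does not depend on $s$. Hence, on some interval, $\mathrm{Tr}(\Xi h^{-1}\dot h)=0$ for a fixed traceless matrix $\Xi\ne0$.

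*Step 4: $h$ describes a segment.* A substitution $h\mapsto k^*hk$ with $k\in SL_2(\mathbb C)$ is real linear and conjugates $h^{-1}\dot h$. We may thus take $\Xi$ diagonal or strictly lower triangular. Since $\det h=1$,
$$h=\begin{pmatrix}a&z\\\bar z&b\end{pmatrix},\qquad h^{-1}\dot h=\begin{pmatrix}b\dot a-z\dot{\bar z}&b\dot z-z\dot b\\a\dot{\bar z}-\bar z\dot a&a\dot b-\bar z\dot z\end{pmatrix}.$$
In the triangular case, the upper right entry vanishes, so $z/b$ is constant. In the diagonal case, both diagonal entries vanish, because their sum is zero. Then $\bar z\dot z$ is real and $a/b$ is constant. On a subinterval, $z$ either vanishes or has constant argument.

In both cases $h$ stays in a real two-dimensional space of matrices. As $\dot h\ne0$ and $\det h=1$, the set $D(V_0)$ contains a segment. This contradicts Lemma 3.1. ∎

**Proposition 3.3.** *For every axis process and every $N\times2$ matrix $B$ of rank two,*
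$$e^{-2J^2t}\delta(B)\le\mathbb E_{\mathbb Q}\,\delta(K_tB)\le Ce^{-\gamma t}\delta(B).$$

*Proof.* Write $\delta_t=\delta(K_tB)$, and let $V_t$ be the range of $K_tB$. From $d(K^*K)=2K^*J_nK\,dY$ we get
$$d\delta_t=\delta_t\big((\lambda_1+\lambda_2)dY_t-\tfrac12\kappa\,dt\big).$$
The lower bound follows from $\kappa\le4J^2$. For smooth $\Theta$, the drift of $\delta_t\Theta(V_t)$ is
$$\delta_t\big(\mathscr G_n\Theta-\tfrac12\kappa\Theta\big),\qquad \mathscr G_n:=\mathscr A_n+(\lambda_1+\lambda_2)X_{J_n}.$$

It suffices to find $\Theta$ with $\mathscr G_n\Theta(V)<0$ on the compact set $\mathcal K=\{(V,n):|n|=1,\ \kappa=0\}$. Indeed, adding a large constant to $\Theta$ then gives $\Theta\ge1$ and $\mathscr G_n\Theta-\frac12\kappa\Theta\le-\gamma\Theta$ everywhere. So $e^{\gamma t}\delta_t\Theta(V_t)$ is a super-martingale.

Suppose that no such $\Theta$ exists. By the Hahn–Banach theorem, there is a probability measure $\mu$ on $\mathcal K$ with $\int\mathscr G_n\Theta\,d\mu=0$ for all smooth $\Theta$. Let $Z$ be the real Zariski closure of the support of its first marginal, and let $\varphi_1,\dots,\varphi_l$ generate the ideal of $Z$.

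Taking $\Theta=\varphi_i^2$ gives $X_{J_n}\varphi_i=0$ almost everywhere. Taking $\Theta=\chi\varphi_i$ with arbitrary smooth $\chi$ then gives $\mathbb E_\mu(\mathscr A_n\varphi_i\mid V)=0$. The expressions $\kappa$, $(X_{J_n}\varphi_i)^2$ and $\mathscr A_n\varphi_i$ are quadratic forms in $n$. Therefore, for almost every $V$, the matrix $\Sigma=\mathbb E_\mu(nn^\top\mid V)$ satisfies (5) for $f=\varphi_1,\dots,\varphi_l$.

The set of $V\in Z$ admitting such a $\Sigma$ is semialgebraic and has full measure. It is thus Zariski dense in $Z$ and has the dimension of $Z$. It consequently contains a nonempty open semialgebraic subset $S$ of the nonsingular part of $Z$. Near a point of $S$, every smooth function vanishing on $S$ is a combination of the $\varphi_i$ with smooth coefficients, so it also satisfies (5). A semialgebraic selection of $\Sigma$ makes $S$ dark, contradicting Lemma 3.2. ∎

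## 4. State discrimination by feedback control

All our controllers use the following *tracking rule*. Let $w_t\in\mathbb C^3$ be a continuous function of $K_t$, let $0=t_0<t_1<\cdots$ be a grid, and set $m_{-1}=n_0$. At time $t_k$, choose in a Borel way a real unit vector $m_k$ such that
$$w_{t_k}\cdot m_k=0,\qquad m_k\cdot m_{k-1}\ge0.$$
This is possible because the first condition consists of two real linear equations in $\mathbb R^3$. During $[t_k,t_{k+1}]$, bring the axis from $m_{k-1}$ to $m_k$ without leaving the short arc between them.

**Lemma 4.1.** *For $k\ge1$ and $t\in[t_k,t_{k+1})$, the tracking rule gives*
$$|w_t\cdot n_t|\le|w_t-w_{t_k}|+|w_{t_k}-w_{t_{k-1}}|.\tag{7}$$
*With step $\Delta=\pi/\nu$, the rule can be followed in setting (B). In setting (A), it can be followed using one instantaneous rotation generated by $J_y$ per step. The effects of any protocol using a bounded number of such rotations are limits of effects of protocols in setting (A).*

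*Proof.* On the arc, $n_t=am_{k-1}+bm_k$ with $0\le a\le1$. Hence
$$|w_{t_k}\cdot n_t|\le|w_{t_k}\cdot m_{k-1}|=|(w_{t_k}-w_{t_{k-1}})\cdot m_{k-1}|,$$
which gives (7).

In setting (B), equation (2) allows every velocity of norm at most $\Omega$. In setting (A), put $u=0$, so that $\ell$ turns around $n$ at speed $\omega$. In time less than $\pi/\omega$, it becomes orthogonal to $m_k$. A rotation about $\ell$ then takes $n$ to $m_k$.

For the last assertion, keep the rotation times, the angles and the answer as fixed functions of $Y$. Replace each rotation by a pulse of length $\epsilon$ and the same area, adding pulses that overlap. On each path, the resulting axis converges to the original one at all but finitely many times. By dominated convergence and Gronwall's lemma, $K_T^\epsilon\to K_T$ in $L^2(\mathbb Q)$. So the effects converge. ∎

We may therefore allow these rotations when proving upper bounds. In the next two lemmas, $\Delta=\pi/\nu\le1$ and the initial frame $(n_0,\ell_0)$ is arbitrary.

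**Lemma 4.2.** *Let $B$ have two orthonormal columns, and write $a_t=(\Gamma_t)_{11}$ and $\zeta_t=(\Gamma_t)_{12}$. There is a tracking rule with step $\Delta$ such that, under $\mathbb P$,*
$$\mathbb E\sup_t|\zeta_t|^2\le C\Delta,\qquad \mathbb E\big(a_T(1-a_T)\big)\le C(\Delta+e^{-\gamma T}).$$

*Proof.* Track the vector with components
$$w_i=\big(\Phi^*J_i\Phi-\mathrm{Tr}(\Phi^*J_i\Phi)\,\Phi^*\Phi\big)_{12},\qquad i=x,y,z.$$
By (4), $d\zeta=2\,w\cdot n\,dW$, with $\zeta_0=0$. Proposition 3.3 gives
$$\mathbb E\det\Gamma_t\le\mathbb E\sqrt{\det\Gamma_t}=\tfrac12\mathbb E_{\mathbb Q}\delta(K_tB)\le Ce^{-\gamma t}.\tag{8}$$

The function $w$ vanishes on the rank-one matrices of norm one. This set is invariant under (4) for each constant $n$. The drift and diffusion coefficients of $w$, which are polynomials, therefore vanish on it too. The distance from $\Phi$ to this set is at most $2\sqrt{\det\Gamma}$, so both coefficients are bounded by $C\sqrt{\det\Gamma}$. Hence
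$$\mathbb E|w_t-w_s|^2\le C(t-s)e^{-\gamma s}\qquad(0\le t-s\le1).$$
By (7), $\mathbb E|w_t\cdot n_t|^2\le C\Delta e^{-\gamma t}$ for $t\ge\Delta$. On $[0,\Delta]$, we use that $w$ is bounded. Doob's inequality gives the first estimate. The second follows from (8) and $a(1-a)=\det\Gamma+|\zeta|^2$. ∎

The next lemma treats an exclusion problem: the answer $j$ should not occur when the initial vector is $x_j$. Outcomes are separated one at a time, as in the usual sequential decomposition of a measurement.

**Lemma 4.3.** *Let $k\le4$, and let $x_1,\dots,x_k$ be vectors of norm at most one in some $V\in\mathrm{Gr}$. Suppose that a measurement $(F_1,\dots,F_k)$ on $V$ satisfies $F_jx_j=0$ for all $j$. Then there is a protocol of duration $(k-1)T$, depending measurably on these data, whose cost satisfies*
$$\sum_j\langle x_j,E'_jx_j\rangle\le C(\Delta+e^{-\gamma T}).$$

*Proof.* We use induction on $k$. Waiting after the answer has been determined does not change the effects. If some $x_j=0$, answer $j$ at once. This covers $k=1$.

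Otherwise, every $F_j$ has rank at most one. Relabel so that $F_1$ has the largest trace $\theta$. Then $\frac12\le\theta\le1$. Choose an orthonormal basis $B$ of $V$ in which $F_1=\mathrm{diag}(\theta,0)$, and write all vectors in this basis. Thus $x_1$ is a multiple of the second basis vector. Put
$$a_*=\frac{1-\theta}{2-\theta}\le\frac13,\qquad \Gamma_*=\mathrm{diag}(a_*,1-a_*)=\frac{I-F_1}{2-\theta}.$$

Let $a_t,\zeta_t$ be the processes of Lemma 4.2. Follow its rule until $\tau=T\wedge\inf\{t:a_t=a_*\}$. By the change of measure, the total cost is twice the $\mathbb P$-expectation of the cost of the continuation for the vectors $\Phi_\tau x_j$.

If $a_\tau\ge\frac12$, then $\tau=T$, and we answer $1$. The continuation cost is
$$|\Phi_Tx_1|^2\le1-a_T\le2a_T(1-a_T).$$

If $a_\tau<\frac12$, then $0\le a_\tau-a_*\le2a_T(1-a_T)$. Omitting the index $\tau$, set
$$R=\begin{pmatrix}\sqrt{a-|\zeta|^2/(1-a)}&0\\ \bar\zeta/\sqrt{1-a}&\sqrt{1-a}\end{pmatrix}.$$
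Since $R^*R=\Gamma_\tau$, we have $\Phi_\tau=B'R$ for an isometry $B'$. The inequality $(\sqrt s-\sqrt t)^2\le|s-t|$ gives
$$\|R-\Gamma_*^{1/2}\|^2\le2|a_\tau-a_*|+4|\zeta_\tau|^2.\tag{9}$$

The vectors $y_j=B'\Gamma_*^{1/2}x_j$, $j\ge2$, satisfy the hypothesis with $k-1$ outcomes. If $\theta<1$, use the measurement $(I-F_1)^{-1/2}F_j(I-F_1)^{-1/2}$ in the basis $B'$. If $\theta=1$, some $F_j$ with $j\ge2$ is a nonzero multiple of $\mathrm{diag}(0,1)$. Then $y_j=0$, and we use the measurement that always gives $j$.

Run the protocol for the $y_j$ from time $\tau$. Its effects are at most $I$, so its cost for the actual vectors is at most
$$2C(\Delta+e^{-\gamma T})+2\sum_{j\ge2}|\Phi_\tau x_j-y_j|^2.$$
Taking expectations and applying (9) and Lemma 4.2 completes the induction. ∎

Conversely, any time spent with a non-diagonal compression of $J_{n_t}$ causes an error that cannot be repaired later.

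**Lemma 4.4.** *Let $\psi_1,\dots,\psi_k$ be orthonormal and equally likely, with $k\in\{2,3\}$. Suppose that, for some $b>0$, every allowed control satisfies*
$$\sum_{i\ne j}|\langle\psi_i,J_{n_t}\psi_j\rangle|^2\ge b\qquad\text{for }t\le t_*.$$
*Then every protocol misidentifies the state with probability at least $c\min(t_*,1)$, where $c>0$ depends only on $b$ and $J$.*

*Proof.* Condition on the seed. We may assume $T\ge1$, since a longer record can only help. Write $\mathcal O(A)=\sum_{i\ne j}|A_{ij}|^2$. Positivity of $\Gamma$ gives
$$\mathcal O(\Gamma)\le1-\sum_j\Gamma_{jj}^2\le2\big(1-\max_j\Gamma_{jj}\big).$$
By (4), the error probability is therefore at least
$$\tfrac12\mathbb E\,\mathcal O(\Gamma_T)=2\int_0^T\mathbb E\,\mathcal O\big(\Phi_t^*(J_{n_t}-z_t)\Phi_t\big)\,dt.$$
For $t\le1$, we have $\mathbb E\|\Phi_t-\Phi_0\|^2\le Ct$, whatever the control. So the integrand is at least $b/(2k^2)-Ct$ for $t\le\min(t_*,1)$. It is always nonnegative, and the claim follows. ∎

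We can now prove the main result.

**Theorem 4.5.** *Let $\eta=1$. There are $c,C,\gamma>0$, depending only on $J$, such that in both settings (A) and (B), for all $\nu\ge M$ and $T>0$,*
$$c\Big(\frac M\nu+e^{-4J^2MT}\Big)\le\varepsilon(\nu,T)\le C\Big(\frac M\nu+e^{-\gamma MT}\Big).$$

*Proof. Upper bound.* By enlarging $C$, we may assume $\Delta\le1$. Fix $V$ and $(E_j)$, and compress all effects to $V$. Because of the random seed, the closure $\mathcal E$ of the set of achievable families $(E_j')$ is compact and convex. By the minimax theorem,
$$\min_{E'\in\mathcal E}\sum_j\|E_j-E_j'\|_1=\max_{-I\le A_j\le I}\ \min_{E'\in\mathcal E}\ \sum_j\mathrm{Tr}\,A_j(E_j-E_j').\tag{10}$$

Fix $(A_j)$, and let $(F_j)$ maximize $\sum_j\mathrm{Tr}A_jF_j$ over measurements on $V$. By the duality theorem of Yuen, Kennedy and Lax (1975), there is a Hermitian $\Lambda$ whose trace is this maximum and such that
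$$R_j:=\Lambda-A_j\ge0,\qquad R_jF_j=0.$$
Since $\mathrm{Tr}\Lambda\le2$, we have $\mathrm{Tr}R_j\le4$.

Split the $F_j$ into rank-one spectral components. By Carathéodory's theorem, $I_V$ is a sum of at most four positive multiples $\tilde F_l$ of these components. Let $\tilde F_l$ come from $F_{j(l)}$. Then $R_{j(l)}\tilde F_l=0$, so
$$R_{j(l)}=4x_lx_l^*,\qquad |x_l|\le1,\qquad \tilde F_lx_l=0.$$
Apply Lemma 4.3 with $T/3$ in place of $T$, and answer $j(l)$ when it returns $l$. We obtain
$$\sum_j\mathrm{Tr}A_j(E_j-E_j')\le\mathrm{Tr}\Lambda-\sum_j\mathrm{Tr}A_jE_j'=\sum_j\mathrm{Tr}R_jE_j'\le C(\Delta+e^{-\gamma T/3}).$$
This bounds (10), and hence $\varepsilon(\nu,T)$.

*Lower bound.* Let $\psi_1,\psi_2$ be the eigenvectors of $J_y$ with eigenvalues $J$ and $J-1$. Consider the measurement in this basis of their span. The error of a protocol is at least its probability of misidentifying the two states, and
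$$\sum_{i\ne j}|\langle\psi_i,J_n\psi_j\rangle|^2=J(1-n_y^2).$$
By (2), $|(n_t)_y|\le\nu t$. In setting (B), this follows from $|\dot n|\le\Omega$. In setting (A), it follows from $n_t\perp\ell_t$ and $|\ell_t-\ell_0|\le\omega t$. Lemma 4.4, with $t_*=1/(2\nu)$ and $b=3J/4$, gives the bound $c/\nu$.

By Proposition 3.3, the error probability is also at least
$$\mathbb E\min(a_T,1-a_T)\ge\mathbb E\det\Gamma_T\ge\big(\mathbb E\sqrt{\det\Gamma_T}\big)^2\ge\tfrac14e^{-4J^2T}.$$
Averaging the two bounds finishes the proof. ∎

Applying the theorem to the Helstrom measurement on the span of two states gives the following.

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, any two pure states $\psi_1,\psi_2$ with prior probabilities $p_1,p_2$ can be discriminated in time $T$ with error probability at most*
$$\frac12\Big(1-\sqrt{1-4p_1p_2|\langle\psi_1,\psi_2\rangle|^2}\Big)+C\Big(\frac M\nu+e^{-\gamma MT}\Big).$$

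The restriction to two dimensions cannot be removed.

**Proposition 4.7.** *Let $J\ge1$ and $\eta=1$. For almost every orthonormal triple, taken with equal priors, the error probability has a positive lower bound independent of the protocol, of its amplitudes and duration, and of $\omega$ and $M$. One such triple is $e_1,\ (e_0\pm e_2)/\sqrt2$.*

*Proof.* By Lemma 4.4, it suffices that the real linear map $n\mapsto(\langle\psi_i,J_n\psi_j\rangle)_{i<j}$ be injective. For the stated triple, the entry between the last two vectors is $n_z$. If the other two entries vanish, then $\langle e_1,J_ne_0\rangle=0$, so $n_x=n_y=0$. Thus non-injectivity defines a proper real algebraic subset of the connected manifold of orthonormal triples. This subset has measure zero. ∎

**Remark 4.8 (imperfect detection).** For $0<\eta<1$, use the protocol designed for a perfect measurement of strength $\eta M$. Its error is at most
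$$C(M/\nu+e^{-\gamma\eta MT})+2J^2(1-\eta)MT.$$
Indeed, the linear equation for the unnormalized state $\varrho_t$ has the extra drift $-\frac12(1-\eta)M[J_{n_t},[J_{n_t},\varrho_t]]$. Its trace norm is at most $2J^2(1-\eta)M\,\mathrm{Tr}\varrho_t$. By variation of constants, the probability of an event changes by the time integral of the expected pairing of this drift with the conditional effect of the event. That effect lies between $0$ and $I$, and $\mathbb E_{\mathbb Q}\mathrm{Tr}\varrho_t=1$.

## 5. Asymptotics of the fidelity

We return to the question that motivated the construction. Here the true initial state $\psi_0$ and the estimate $\hat\psi_0$ are pure, and $\mathbb P$ is the law of the record for $\psi_0$. Writing $\psi_t,\hat\psi_t$ for the normalizations of $K_t\psi_0,K_t\hat\psi_0$, we have $\mathcal F_t=|\langle\psi_t,\hat\psi_t\rangle|^2$.

**Theorem 5.1.** *Let $\eta=1$, and let both initial states be pure. For every control, $\mathcal F_t$ converges almost surely to $0$ or $1$. Moreover,*
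$$\sup\ \mathbb P(\mathcal F_t\to0)=1-\mathcal F_0,$$
*where the supremum is over all controls $(u,v)$ that are bounded on bounded time intervals. If $\omega=0$ and both vectors are real, the same holds with $v=0$.*

*Proof.* Assume $\mathcal F_0<1$, the other case being trivial. Let $B=(\psi_0,\hat\psi_0)$ and $\mathcal G_t=B^*K_t^*K_tB$. Itô's formula under $\mathbb Q$, applied to $\mathcal G_{11}\mathcal F=|\mathcal G_{12}|^2/\mathcal G_{22}$, shows that the drift of $\mathcal F$ under $\mathbb P$ is
$$4|w_t\cdot n_t|^2,\qquad w_i=\langle\psi,J_i\hat\psi\rangle-\langle\psi,\hat\psi\rangle\langle\hat\psi,J_i\hat\psi\rangle.\tag{11}$$
For $J=\frac12$, this is the expression $(1-\hat z^2)(1-\mathcal F)$ of Liang et al. (2019), with $\hat z=2\langle\hat\psi,J_n\hat\psi\rangle$. As a bounded sub-martingale, $\mathcal F_t$ has a limit $\mathcal F_\infty$.

The positive $\mathbb P$-martingale $r_t=\mathcal G_{22}/\mathcal G_{11}$ also has a limit $r_\infty$. By Proposition 3.3,
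$$\mathbb E\sqrt{r_t(1-\mathcal F_t)}=\mathbb E_{\mathbb Q}\,\delta(K_tB)\to0.$$
Hence $\mathcal F_\infty=1$ almost surely on $\{r_\infty>0\}$.

Fix $s$, and let $\chi$ be the component of $\psi_s$ orthogonal to $\hat\psi_s$. The ratio
$$|K_tK_s^{-1}\chi|^2\,/\,|K_tK_s^{-1}\psi_s|^2,\qquad t\ge s,$$
is a nonnegative $\mathbb P$-martingale starting at $1-\mathcal F_s$. It tends to one on $\{r_\infty=0\}$. Fatou's lemma gives
$$\mathbb P(r_\infty=0\mid Y_{[0,s]})\le1-\mathcal F_s.$$
Letting $s\to\infty$ shows that $\mathcal F_\infty=0$ on $\{r_\infty=0\}$. Thus $\mathcal F_\infty\in\{0,1\}$, and
$$\mathbb P(\mathcal F_\infty=0)=1-\mathcal F_0-4\int_0^\infty\mathbb E|w_t\cdot n_t|^2dt.\tag{12}$$

Now track the vector $w$ of (11), with steps $\Delta_k=\Delta/(k+1)$ and $\Delta\le1$. The steps have infinite sum, and two fields of amplitude $\pi/\Delta_k$ suffice on step $k$. The Itô coefficients of $w$ are bounded. By (7), the integral in (12) is at most
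$$C\Delta+C\sum_{k\ge1}\Delta_k\Delta_{k-1}\le C\Delta.$$
Letting $\Delta\to0$ proves the formula.

If $\omega=0$ and $v=0$, the axis moves in the $xz$-plane at speed $|u|$, and $K_t$ is real. For real initial vectors, $w\cdot m=0$ is then a single real equation in this plane. So the rule can be followed with one field. ∎

**Remark 5.2.** These controllers are causal functions of the record, designed from both $\psi_0$ and $\hat\psi_0$. They are not smooth laws $u(\hat\rho_t)$, so Theorem 5.1 does not conflict with the convergence result of Liang et al. (2019). It shows that their bound $\mathbb E\mathcal F_t\ge\mathcal F_0$ has no improvement valid for all causal controls, for any $J$.

## 6. Conclusion

With perfect detection, continuous measurement of one spin component and feedback rotations approximate every finite-outcome measurement on every two-dimensional subspace. For fixed $J$, a small worst-case error $\epsilon$ requires a control speed of order $M/\epsilon$ and a time of order $M^{-1}\log(1/\epsilon)$, and these suffice. Three generic orthogonal states cannot be distinguished with arbitrarily small error at any speed.

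The constants in Proposition 3.3 come from a compactness argument, and their dependence on $J$ remains open. It would also be of interest to determine the best achievable error at a fixed efficiency $\eta<1$.

## References

Amini, H., Mirrahimi, M., and Rouchon, P. (2011). On stability of continuous-time quantum filters. arXiv:1103.2706.

Amini, H., Pellegrini, C., and Rouchon, P. (2014). Stability of continuous-time quantum filters with measurement imperfections. arXiv:1312.0418.

Barchielli, A. and Gregoratti, M. (2009). *Quantum Trajectories and Measurements in Continuous Time*. Springer.

Benoist, T., Fraas, M., Pautrat, Y., and Pellegrini, C. (2021). Invariant measure for stochastic Schrödinger equations. *Ann. Henri Poincaré*, 22.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bompais, M., Amini, N.H., Garrahan, J.P., and Guţă, M. (2026). The rate of purification of quantum trajectories. arXiv:2601.14023.

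Chen, Y.-H. and Brun, T.A. (2018). Qubit POVMs by destructive weak measurements. arXiv:1812.00425.

Diósi, L., Konrad, T., Scherer, A., and Audretsch, J. (2006). Coupled Ito equations of continuous quantum state measurement and estimation. *J. Phys. A*, 39, L575.

Dolinar, S.J. (1973). An optimum receiver for the binary coherent state quantum channel. *MIT RLE Quarterly Progress Report*, 111.

Florjanczyk, J. and Brun, T.A. (2015). Continuous decomposition of quantum measurements via Hamiltonian feedback. *Phys. Rev. A*, 92.

Helstrom, C.W. (1976). *Quantum Detection and Estimation Theory*. Academic Press.

Jacobs, K. (2006). Feedback control for communication with non-orthogonal states. arXiv:quant-ph/0601162.

Liang, W., Amini, N.H., and Mason, P. (2019). On estimation and feedback control of spin-½ systems with unknown initial states. arXiv:1912.01074.

Liang, W., Amini, N.H., and Mason, P. (2021). Robust feedback stabilization of N-level quantum spin systems. arXiv:2007.04211.

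Maassen, H. and Kümmerer, B. (2006). Purification of quantum trajectories. *IMS Lecture Notes–Monograph Series*, 48.

Oreshkov, O. and Brun, T.A. (2005). Weak measurements are universal. *Phys. Rev. Lett.*, 95, 110409.

Rouchon, P. (2011). Fidelity is a sub-martingale for discrete-time quantum filters. arXiv:1005.3119.

Shojaee, E., Jackson, C.S., Riofrío, C.A., Kalev, A., and Deutsch, I.H. (2018). Optimal pure-state qubit tomography via sequential weak measurements. arXiv:1805.01012.

Takeoka, M., Sasaki, M., and Lütkenhaus, N. (2006). Binary projective measurement via linear optics and photon counting. *Phys. Rev. Lett.*, 97, 040502.

Walgate, J., Short, A.J., Hardy, L., and Vedral, V. (2000). Local distinguishability of multipartite orthogonal quantum states. *Phys. Rev. Lett.*, 85, 4972.

Yuen, H.P., Kennedy, R.S., and Lax, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory*, 21, 125–134.
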